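# Stochastic Stability of Perturbed Learning Automata at Every Relative Speed of Step-Size and Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbed learning automata have two small parameters, a step-size $\epsilon$ and a perturbation probability $\lambda$. Chasparis characterized their invariant measures in positive-utility games by sending $\lambda$ to zero with $\epsilon$ fixed. This paper lets both vanish together, at any relative speed. We bound the invariant measures from above and below by a tree formula on the pure strategy states, which depends on the speeds only through $\kappa=\lim\epsilon\log(1/\lambda)\in[0,\infty]$. The bounds hold in every positive-utility game. They coincide, and give a large deviation principle, when $\kappa=\infty$ or when a Sard-type defect vanishes, as it does in all weighted potential games and all pairwise constant-sum games. With no assumption on the defect, we show that in weakly acyclic games without ties the invariant measures concentrate exponentially on strict Nash equilibria, uniformly in small $\lambda$. A coordination game shows that the selected equilibrium can change with $\kappa$.

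## I. Introduction

In payoff-based learning, each agent of a repeatedly played game sees nothing but its own action and its own utility. *Perturbed learning automata* [2] are among the simplest rules of this kind. An agent moves its mixed strategy toward the action it has just played, by an amount proportional to a step-size $\epsilon$ and to the utility received. With probability $\lambda$ it ignores its strategy and trembles.

Chasparis [1] proved that, in every positive-utility game and for fixed $\epsilon$, the invariant measures converge as $\lambda\to0$ to the stationary law of a finite Markov chain on the pure strategy states. He then sent $\epsilon$ to zero to identify the stochastically stable states. In this order of limits, the effect of each tremble dies out before the next one occurs, so only one agent learns at a time. An implementation need not behave like this. The simulation in [1], for example, uses $\lambda=\epsilon$, and then several agents learn simultaneously.

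We ask which states are stochastically stable when no relation between $\epsilon$ and $\lambda$ is imposed. The answer is still a minimization over trees on the pure strategy states. The resistances, however, now involve joint motion of the agents in faces of every dimension, and each additional dimension has the price $\kappa=\lim\epsilon\log(1/\lambda)$.

Section II describes the dynamics, related work and the contributions. Section III states the main theorem, and Section IV proves it. Section V locates the stochastically stable states through better replies. Section VI treats a coordination game, and Section VII concludes.

**Notation:**

- $|x|$ is the maximum norm of a vector, and $|A|$ is the cardinality of a finite set.
- $\mathcal N_\delta(\cdot)$ is the open $\delta$-neighborhood of a point or set, and $\operatorname{ri}$ is the relative interior.
- $\Delta(A)$ is the set of probability vectors on $A$, with vertices $e_a$. The Dirac measure at $x$ is $\boldsymbol\delta_x$.
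- $\mathrm{KL}(\nu\|\sigma)=\sum_\alpha\nu(\alpha)\log(\nu(\alpha)/\sigma(\alpha))$, and $\mathrm{Leb}$ is Lebesgue measure on $\mathbb R$.
- $\infty\cdot0=0$, and $C$ is a constant that may change from line to line.

## II. Perturbed Learning Automata

### A. Terminology

There are $n$ agents. Agent $i$ has a finite action set $\mathcal A_i$ and a utility $u_i$ on $\mathcal A=\prod_i\mathcal A_i$, where $|\mathcal A|\ge2$. Utilities are extended multilinearly to the strategy space $\mathcal X=\prod_i\Delta(\mathcal A_i)$. The following property is assumed throughout.

**Property 2.1 (Positive utilities).** There are constants with $0<u_-\le u_i(\alpha)\le u_+$ for all $i$ and $\alpha$.

### B. Perturbed Learning Automata

Let $0<\epsilon\le1/(2u_+)$ and $0<\lambda\le1/e$. Given $x(t)\in\mathcal X$, one step has two parts.

1. *Action update.* The agents choose independently, with
$$\mathbb P[\alpha_i(t+1)=a]=(1-\lambda)x_{ia}(t)+\lambda/|\mathcal A_i|.\tag{1}$$
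2. *Strategy update.* Each agent sets
$$x_i(t+1)=x_i(t)+\epsilon\,u_i(\alpha(t+1))\,[e_{\alpha_i(t+1)}-x_i(t)].\tag{2}$$

The strategies form a Feller chain on the compact set $\mathcal X$, so they have an invariant probability measure (i.p.m.). We write $\mu_{\epsilon,\lambda}$, or just $\mu$, for any one of them. The state in [1] also records the last action profile, which does not affect the future.

### C. Related work

*Learning automata.* Theorem 3.1 of [1] is the finite-state reduction described above. Theorem 5.1 there proposes a resistance formula, and Theorem 6.1 deduces that Nash equilibria are selected in coordination games. The recent papers [3], [4] cover noisy utilities and weakly acyclic games. They add an aspiration factor to (2), and they also take $\lambda\to0$ first.

*Evolutionary models.* The reduction to pure states under rare mutations is standard for imitation processes [8], [9], and it underlies $\alpha$-Rank [10]. For one population with two actions, the order of the small-mutation and large-population limits is known to affect selection [11], [12].

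*Large deviations.* Freidlin and Wentzell [6, Ch. 6] treat nondegenerate noise. They assume that finitely many equivalence classes contain all limit sets, and their trees run over these classes. Sandholm and Staudigl [7] handle the boundary of the simplex when choice probabilities are bounded below. In (1) there is no such lower bound, and the limit sets can be complicated.

*Replicator dynamics.* The mean motion of (2) at $\lambda=0$ is the multi-population replicator equation [5], which preserves a volume [13]. Consequently its attractors contain pure profiles, and in fact whole sink equilibria [14]. See [15] for related results under Brownian noise. Proposition 4.2 below is a version of this principle for large-deviation costs.

We also borrow three tools. Dominated functions and the quadratic estimate (11) come from Mather's theory, as presented in [16]. The balance of exponents across cuts comes from simulated annealing [17]. The finite-time estimates use the method of types [18].

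### D. Contributions

- **(C1)** We characterize the i.p.m.'s through a finite tree problem for every joint limit $(\epsilon,\lambda)\to(0,0)$. The characterization holds up to an explicit defect (Theorem 3.1), which is zero in several large classes of games (Proposition 3.1).
- **(C2)** With no assumption on the defect, we prove exponential concentration on strict Nash equilibria in every weakly acyclic game without ties. This holds for the unmodified rule (2) and uniformly in small $\lambda$ (Theorem 5.1).
- **(C3)** We give a coordination game in which $\lambda=\epsilon$ selects one equilibrium, while the order of limits in [1] selects the other (Theorem 6.1).

Our proofs do not use the results of [1]. Remark 5.1 explains why its resistance formula needs correction even in its own regime.

## III. Stochastic Stability

### A. Terminology and notation

A *face* is a set $F=\prod_i\Delta(\mathcal A_i')$ with $\varnothing\ne\mathcal A_i'\subseteq\mathcal A_i$. Its dimension is $\dim F=\sum_i(|\mathcal A_i'|-1)$, and it is an *edge* if $\dim F=1$. The vertices of $\mathcal X$ are the *pure strategy states*. They form a set $\mathcal S$, which we identify with $\mathcal A$.

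For $x\in\mathcal X$ and $\nu\in\mathbb R^{\mathcal A}$, put
$$\sigma_x(\alpha)=\prod_ix_{i\alpha_i},\qquad b_i(x,\nu)=\sum_\alpha\nu(\alpha)u_i(\alpha)(e_{\alpha_i}-x_i).$$
The equation $\dot x=b(x,\sigma_x)$ is the replicator equation $\dot x_{ia}=x_{ia}(u_i(a,x_{-i})-u_i(x))$. Its flow is denoted by $\phi_t$.

**Definition 3.1 (Cost).** A *path in $F$* of duration $T\ge0$ consists of a measurable control $\nu_t\in\Delta(\mathcal A)$, supported on the vertices of $F$, and a solution of
$$\dot\xi_t=b(\xi_t,\nu_t),\qquad\xi_0\in F.\tag{3}$$
The solution stays in $F$. The cost of the path is
$$J=\int_0^T\mathrm{KL}(\nu_t\|\sigma_{\xi_t})\,dt.\tag{4}$$
For $z,y\in F$, let
$$V_F(z,y)=\lim_{\delta\downarrow0}\ \inf\{J:\text{paths in $F$ from $z$ to }\mathcal N_\delta(y)\}.\tag{5}$$

Proposition 4.1 shows that $V_F(z,\cdot)$ is finite and continuous.

An *$\{s\}$-graph* is a directed graph on $\mathcal S$ without cycles, in which $s$ emits no arrow and every other state emits exactly one.

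**Definition 3.2 (Resistance).** For $\kappa\in[0,\infty]$ and distinct $s,s'\in\mathcal S$, let
$$R_\kappa(s,s')=\min_{F\ni s,s'}\{\kappa(\dim F-1)+V_F(s,s')\}.\tag{6}$$
Let $r_\kappa(s)$ be the least total resistance of an $\{s\}$-graph, and set
$$w_\kappa(s)=r_\kappa(s)-\min_{s'}r_\kappa(s'),\tag{7}$$
$$W_\kappa(y)=\min_{s\in\mathcal S}\ \min_{F\ni s,y}\{w_\kappa(s)+\kappa\dim F+V_F(s,y)\}.\tag{8}$$

Resistances along edges are finite, so $w_\kappa$ is finite.

**Definition 3.3 (Defect).** Let $s$ be a vertex of $F$. A number $c$ is a *neutral value* if some $y\in F$ satisfies $V_F(s,\phi_t(y))=c$ for all $t\ge0$. The neutral values form a compact set $Z_{F,s}$. The *defect* of the game is $\omega=\max_{F,s}\mathrm{Leb}(Z_{F,s})$.

Neutral values play the role of critical values, so $\omega=0$ is a Sard property.

### B. Stochastic stability

Consider any sequence of parameters with
$$\epsilon\to0,\qquad\lambda\to0,\qquad\epsilon\log(1/\lambda)\to\kappa\in[0,\infty].\tag{9}$$
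Every sequence tending to $(0,0)$ has a subsequence of this form. Limits and $o(1)$ terms refer to (9), and they are uniform in initial states.

**Theorem 3.1 (Stochastic stability).** *Consider any positive-utility game and any i.p.m.'s $\mu=\mu_{\epsilon,\lambda}$ along (9). Put $\omega_\kappa=\omega$ for $\kappa<\infty$, and $\omega_\infty=0$.*

*(a) Every Borel set $E\subseteq\mathcal X$, with interior $E^\circ$ and closure $\bar E$, satisfies*
$$-\inf_{E^\circ}W_\kappa-|\mathcal S|\omega_\kappa\le\liminf\epsilon\log\mu(E)\le\limsup\epsilon\log\mu(E)\le-\inf_{\bar E}W_\kappa+|\mathcal S|\omega_\kappa.\tag{10}$$
*If $\omega_\kappa=0$, this is a large deviation principle with rate function $W_\kappa$, and every weak limit point of $\mu$ is supported on $\{W_\kappa=0\}$.*

*(b) For every $\delta>0$, we have $\mu(\mathcal X\setminus\mathcal N_\delta(\mathcal S))\le\lambda e^{o(1)/\epsilon}$. Thus every weak limit point is supported on $\mathcal S$ when $\kappa>0$.*

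A *minimal set* is a nonempty compact $\phi$-invariant set with no proper subset of the same kind.

**Proposition 3.1 (Games without defect).** *We have $\omega=0$ in each of the following cases.*

1. *The game is a weighted potential game.*
2. *The game is pairwise constant-sum: $u_i(\alpha)=\sum_{j\ne i}A_{ij}(\alpha_i,\alpha_j)$, where each matrix $A_{ij}+A_{ji}^{\mathsf T}$ has all entries equal.*
3. *$\dim\mathcal X\le3$. This covers all $2\times2$, $2\times3$ and $2\times2\times2$ games.*
4. *Every minimal set other than a rest point lies in one of countably many compact sets, each of which is contained in the relative interior of a face and is the forward limit set of one of its own points.*

**Proof.** See Appendix C. $\square$

### C. Discussion

Formula (6) has a direct reading. To move within $F$ from one of its vertices, the agents must revive $\dim F$ unused actions, and each needs a tremble. One tremble is common to all transitions and cancels. After that, the agents move jointly at cost $V_F$.

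For $\kappa=\infty$ only edges matter. This case contains the order of limits in [1]. Indeed, choosing $\lambda$ small enough for each $\epsilon$ shows that the vector $\pi$ of [1, Theorem 3.1] satisfies $-\epsilon\log\pi_s\to w_\infty(s)$ in every game. For $\kappa=0$ all faces are free. This case contains every polynomial relation between $\lambda$ and $\epsilon$. In between, each $r_\kappa(s)$ is a minimum of finitely many affine functions of $\kappa$, so the set of minimizers changes only finitely many times.

Concentration on $\mathcal S$ can fail when $\kappa=0$. For one agent with two actions and $u\equiv1$, stationarity gives
$$\mathbb E\,(x_{11}-\tfrac12)^2=\frac{\epsilon}{4(\epsilon+2\lambda(1-\epsilon))}.$$
For $\lambda=\epsilon$ this tends to $1/12$, whereas pure strategies give $1/4$.

We do not prove that $\omega=0$ in every game. If $\omega>0$ and $\kappa<\infty$, then (10) fixes the exponents only up to the stated error. Theorem 3.1(b) and Section V are unaffected by this.

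## IV. Technical Derivation

We first show that every strategy profile can reach a pure strategy state at no cost. Excursions away from $\mathcal S$ are therefore short on the exponential scale. We then estimate where they go and balance the resulting flows.

### A. Unperturbed dynamics

**Proposition 4.1 (Regularity of the cost).** *Let $z\in F$ and $U=V_F(z,\cdot)$.*

*(a) Every path in $F$ satisfies $U(\xi_T)\le U(\xi_0)+J$. Hence $U(y)\le U(x)+V_F(x,y)$, and $U$ does not increase along replicator orbits.*

*(b) $U$ is finite and continuous on $F$.*

*(c) For a face $G\subseteq F$, let $Y_G=\{y\in\operatorname{ri}G:U(\phi_1(y))=U(y)\}$. On each compact subset of $Y_G$,*
$$|U(y)-U(y')|\le C|y-y'|^2.\tag{11}$$
*Hence $U$ is constant on every connected $C^1$ submanifold contained in $Y_G$.*

**Proof.** See Appendix A. $\square$

**Proposition 4.2 (Free access to pure strategy states).**

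*(a) Let $U$ and $G$ be as above. Let $O$ be open in $G$, with compact closure in $\operatorname{ri}G$, and suppose that $\phi_1(O)\subseteq O$. Then $U$ is locally constant on $O$.*

*(b) If $z\in\operatorname{ri}F$, then $V_F(z,s)=0$ for some vertex $s$ of $F$.*

**Proof.** (a) On $\operatorname{ri}G$, use the coordinates $\log(x_{ia}/x_{ia_i^0})$, where $a_i^0$ is a reference action. The time derivative of such a coordinate is $u_i(a,x_{-i})-u_i(a_i^0,x_{-i})$, which does not depend on the coordinates of agent $i$. So the flow preserves Lebesgue volume in these coordinates.

The set $O$ has finite volume, and hence $O\setminus\phi_1(O)$ is null. Therefore $\int_OU\circ\phi_1=\int_OU$. Since $U\circ\phi_1\le U$ and both functions are continuous, $O\subseteq Y_G$. Now apply Proposition 4.1(c).

(b) We use induction on $\dim F$. Dimension zero is trivial. Otherwise let $U=V_F(z,\cdot)$, and let $c$ be its minimum on the relative boundary of $F$.

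Suppose that $c>0$. Part (a) applies to $O=\{U<c/2\}$. It shows that $\{U=0\}$ is open in $F$. This set is also closed, nonempty and proper, which contradicts the connectedness of $F$.

Thus $U(y)=0$ for some $y\in\operatorname{ri}G$, where $G$ is a proper face of $F$. By induction, $V_G(y,s)=0$ for some vertex $s$. Then $U(s)\le U(y)+V_G(y,s)=0$. $\square$

### B. Perturbed process

Given a tolerance $\delta$, the process *follows* a path of duration $\epsilon k$ if $|x(t)-\xi_{\epsilon t}|<\delta$ for $0\le t\le k$.

**Proposition 4.3 (Finite-time estimates).** *Fix $T,\delta,\gamma>0$. There is $\rho>0$ such that the following hold whenever $\epsilon,\lambda<\rho$, $z\in F$, $x\in\mathcal N_\rho(z)$ and $1\le k\le T/\epsilon$.*

*(a) Let $d$ be the number of pairs $(i,a)$ such that $a$ is an action of agent $i$ in $F$ and $x_{ia}<\epsilon$. Started at $x$, the process follows any given path in $F$ from $z$, of duration $\epsilon k$ and cost $J$, with probability at least $\lambda^de^{-(J+\gamma)/\epsilon}$.*

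*(b) Mark any set of pairs $(i,a)$ with $x_{ia}\le\lambda$. Let $M$ be the number of distinct marked pairs played in the first $k$ steps. For $c\ge0$, let $E_c$ be the event that the first $k$ action profiles belong to $F$ and the process follows no path in $F$ from $z$ of duration $\epsilon k$ and cost at most $c$. Then*
$$\mathbb E_x[\lambda^{-M};E_c]\le e^{-(c-\gamma)/\epsilon}.$$

**Proof.** See Appendix B. $\square$

Define
$$\mathcal B_s=\{x:x_{is_i}\ge1-\lambda\text{ for all }i\},\qquad\mathcal B=\bigcup_s\mathcal B_s,\qquad\tau=\min\{t\ge1:x(t)\in\mathcal B\}.$$
The sets $\mathcal B_s$ are disjoint.

Suppose that $x\in\mathcal N_\delta(s)$ with $\delta\le1/2$, and that $s$ is played $k_0=\lceil\log(1/\lambda)/(\epsilon u_-)\rceil$ times in a row. Then the process stays in $\mathcal N_\delta(s)$ and ends in $\mathcal B_s$. We call this *locking in*. Since $\epsilon\lambda k_0\to0$, its probability is at least
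$$(1-\lambda)^{nk_0}\prod_{t\ge0}\big(1-\delta(1-\epsilon u_-)^t\big)^n\ge e^{-(C\delta+o(1))/\epsilon},\tag{12}$$
where $C$ depends only on the game.

**Proposition 4.4 (Duration of excursions).** *For every $\delta>0$,*
$$\Theta:=\sup_x\mathbb E_x\tau\le\log(1/\lambda)\,e^{o(1)/\epsilon},\qquad\sup_x\mathbb E_x\sum_{t=0}^{\tau-1}\mathbb I\{x(t)\notin\mathcal N_\delta(\mathcal S)\}\le e^{o(1)/\epsilon}.\tag{13}$$

**Proof.** Fix $0<\gamma<\min(\delta,1/2)$. By Proposition 4.2(b), each $z\in\mathcal X$ has a path in its smallest face that has positive duration, costs less than $\gamma$, and ends in $\mathcal N_{\gamma/2}(\mathcal S)$. For $x$ near $z$ and small $\epsilon$, Proposition 4.3(a) applies with $d=0$. Here and below, we round durations down to a multiple of $\epsilon$.

Cover $\mathcal X$ by finitely many such neighborhoods. This gives $T$ such that, from every $x$, the process is in $\mathcal N_\gamma(\mathcal S)$ after a prescribed number $k(x)\le T/\epsilon$ of steps with probability at least $e^{-2\gamma/\epsilon}$.

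An *attempt* consists of these $k(x)$ steps followed, if they succeed, by locking in. It is abandoned as soon as locking in fails. By (12), an attempt ends in $\mathcal B$ with probability at least $e^{-C\gamma/\epsilon}$. It lasts at most $T/\epsilon+k_0$ steps, of which at most $T/\epsilon$ start outside $\mathcal N_\delta(\mathcal S)$. Repeat attempts until one succeeds, and then let $\gamma\downarrow0$. $\square$

Now start at $x\in\mathcal B_s$, and mark all pairs $(i,a)$ with $a\ne s_i$. Let $M_t$ be the number of distinct marked pairs played by time $t$. Let $F_t$ be the smallest face containing $s,\alpha(1),\dots,\alpha(t)$, so that $\dim F_t=M_t$.

The weight of an action cannot increase before it is played. Each agent therefore has total weight at most $\lambda$ on its unplayed marked actions. This has two consequences:

- $x(t)$ is within $\lambda$ of $F_t$.
- Given the past, $M$ jumps by $r\ge1$ in the next step with probability at most $(2nλ)^r$.

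Also $\mathbb P_x[\alpha(1)\ne s]\le2n\lambda$, and if $\alpha(1)=s$ then $\tau=1$ and $x(1)\in\mathcal B_s$.

Put $\beta=\lambda\log(1/\lambda)$. Then $\lambda\le\beta<1$ and $\epsilon\log(1/\beta)\to\kappa$. By (13), $\lambda\Theta\le\beta e^{o(1)/\epsilon}$. Finally, let
$$V_F^-(s,y)=\mathrm{Leb}\big([0,V_F(s,y)]\setminus Z_{F,s}\big)\ \ge\ V_F(s,y)-\omega.$$

**Proposition 4.5 (Reach of excursions).** *Let $s$ be a vertex of $F$, with $d=\dim F\ge1$. Let $y\in F$ and $\gamma>0$. There is $\delta>0$ such that, for small $\epsilon,\lambda$ and all $x\in\mathcal B_s$,*
$$\mathbb P_x[\exists\,t\le\tau:\ F_t=F,\ x(t)\in\mathcal N_\delta(y)]\le\lambda\beta^{d-1}e^{-(V_F^-(s,y)-4\gamma)/\epsilon}.$$

**Proof.** *Step 1: new actions.* Let $(\mathfrak F_t)$ be the natural filtration, let $\vartheta\ge1$ be a stopping time, and work on $\{\vartheta\le\tau\}$. The conditional expectation of $\tau-\vartheta$ is at most $\Theta$. So the conditional probability that the next jump of $M$ occurs by time $\tau$ and has size $r$ is at most $\Theta(2n\lambda)^r\le\beta^re^{o(1)/\epsilon}$.

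Since $M\le\dim\mathcal X$, there are finitely many possible sequences of jump sizes. Iterating and summing over them gives
$$\mathbb P[M_\tau-M_\vartheta\ge r\mid\mathfrak F_\vartheta]\le\beta^re^{o(1)/\epsilon}.$$
Therefore, for any fixed $\delta_0>0$,
$$\mathbb E\big[\beta^{-(M_\tau-M_\vartheta)}\mid\mathfrak F_\vartheta\big]\le e^{o(1)/\epsilon},\tag{14}$$
$$\mathbb E\Big[\sum_{\vartheta\le t<\tau}\beta^{-(M_t-M_\vartheta)}\,\mathbb I\{x(t)\notin\mathcal N_{\delta_0}(\mathcal S)\}\ \Big|\ \mathfrak F_\vartheta\Big]\le e^{o(1)/\epsilon}.\tag{15}$$
For (15), group the terms by $r=M_t-M_\vartheta$. Then apply the second bound in (13) at the first time when $M_t-M_\vartheta\ge r$.

*Step 2: bands without neutral values.* Extend $U=V_F(s,\cdot)$ continuously to $\mathcal X$. Choose disjoint intervals $[c_j,c_j']\subset(0,U(y))\setminus Z_{F,s}$, for $1\le j\le K$ and in increasing order, with total length at least $V_F^-(s,y)-\gamma$. Choose $\delta$ so that $U>c_K'$ on $\mathcal N_\delta(y)$. If $K=0$, take any $\delta$ and go to Step 4.

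Choose $0<\zeta<\gamma/K$, smaller than every $c_j'-c_j$, such that each $I_j=[c_j-\zeta,c_j'+\zeta]$ misses $Z_{F,s}$.

No forward replicator orbit stays in the compact set $F\cap U^{-1}(I_j)$, because $U$ would be constant on its limit set. By compactness, there are $T_0,\delta_1>0$ such that every orbit in $F$ is at distance at least $\delta_1$ from this set at some time in $[0,T_0]$.

By the inequalities of Pinsker and Gronwall, a path of duration $T_0$ and cost $J$ stays within $C\sqrt J$ of the orbit with the same start. So the paths of duration $T_0$ in $F\cap U^{-1}(I_j)$ have costs bounded away from zero. We can therefore fix $T>1$ such that, for every $j$, each path of duration at least $T-1$ in this set costs more than $c_j'-c_j$.

Finally, choose $\delta_0<1/2$ such that points at distance less than $\delta_0$ have $U$-values differing by less than $\zeta/2$.

*Step 3: crossing one band.* Let $\vartheta_0=1$, and let $\vartheta_j$ be the first time when $U(x(t))\ge c_j'$. Steps have size at most $\epsilon u_+$. So, for small parameters, $U(x(\vartheta_{j-1}))<c_j$.

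Suppose that $\vartheta_j\le\tau$ and $F_{\vartheta_j}\subseteq F$. Let $t$ be the last time before $\vartheta_j$ with $U(x(t))\le c_j$. Then
$$\vartheta_{j-1}\le t<\tau,\qquad F_t\subseteq F,\qquad x(t)\notin\mathcal N_{\delta_0}(\mathcal S).\tag{16}$$
The last property holds because the values of $U$ at the vertices of $F$ are neutral, while all other vertices are at distance $1$ from $F$.

Let $k=\min(\vartheta_j-t,\lfloor T/\epsilon\rfloor)$. Any path in $F$ that is followed with tolerance $\delta_0$ from time $t$ to time $t+k$ stays in $U^{-1}(I_j)$. It either lasts at least $T-1$ or raises $U$ by more than $c=c_j'-c_j-\zeta$. In both cases it costs more than $c$, by Step 2 or Proposition 4.1(a). Thus the event $E_c$ of Proposition 4.3(b) occurs from time $t$, with $z$ a nearest point of $F$ to $x(t)$.

Take a union bound over $t$ and $k$, keeping only the conditions (16), $E_c$ and $t+k\le\tau$. Bound $M_{\vartheta_j}-M_{\vartheta_{j-1}}$ by the sum of the increments of $M$ over $[\vartheta_{j-1},t]$, $[t,t+k]$ and $[t+k,\tau]$. We treat the three increments from last to first:

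- Condition at time $t+k$ and apply (14).
- Condition at time $t$ and apply Proposition 4.3(b), with error $\zeta$ and with the still unplayed pairs marked. Here we use $\beta^{-1}\le\lambda^{-1}$.
- Sum over $t$ using (15).

Summing also over the at most $T/\epsilon$ values of $k$, we obtain
$$\mathbb E\big[\beta^{-(M_{\vartheta_j}-M_{\vartheta_{j-1}})};\ \vartheta_j\le\tau,\ F_{\vartheta_j}\subseteq F\mid\mathfrak F_{\vartheta_{j-1}}\big]\le e^{-(c_j'-c_j-2\zeta-o(1))/\epsilon}.\tag{17}$$

*Step 4: conclusion.* On the event in the statement, $M_1\ge1$ and $M_\tau\ge d$. Moreover $\vartheta_j\le\tau$ and $F_{\vartheta_j}\subseteq F$ for all $j\le K$. Its probability is thus at most $\beta^d$ times the expectation of $\beta^{-M_\tau}$ over these conditions.

The first step contributes $\mathbb E_x[\beta^{-M_1};M_1\ge1]\le C\lambda/\beta$. The bands contribute (17), and the remaining time contributes (14). Since $2K\zeta<2\gamma$, the product gives the claim. $\square$

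### C. Equivalent finite-state problem

Define $R_\kappa^-$ by (6), with $V_F^-$ in place of $V_F$.

**Proposition 4.6 (Balance of exponents).** *Every sequence (9) has a subsequence along which $-\epsilon\log\mu(\mathcal B_s)\to v(s)$ for all $s$, where $v$ is finite and $\min v=0$. For every $\varnothing\ne D\subsetneq\mathcal S$,*
$$\min_{s\in D,\,s'\notin D}\{v(s)+R_\kappa^-(s,s')\}\le\min_{s\notin D,\,s'\in D}\{v(s)+R_\kappa(s,s')\}.\tag{18}$$
*Along this subsequence, every $y\in\mathcal X$ satisfies*
$$\lim_{\delta\downarrow0}\limsup\epsilon\log\mu(\mathcal N_\delta(y))\le-\min_{s,\,F\ni s,y}\{v(s)+\kappa\dim F+V_F^-(s,y)\},\tag{19}$$
$$\lim_{\delta\downarrow0}\liminf\epsilon\log\mu(\mathcal N_\delta(y))\ge-\min_{s,\,F\ni s,y}\{v(s)+\kappa\dim F+V_F(s,y)\}.\tag{20}$$

**Proof.** Write $\mathcal B_D=\bigcup_{s\in D}\mathcal B_s$ and $D^c=\mathcal S\setminus D$. Define the flow out of $D$ by
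$$f(D)=\int_{\mathcal B_D}\mathbb P_x[x(\tau)\in\mathcal B_{D^c}]\,\mu(dx).$$
Run the stationary process on all integer times. By (13), it visits $\mathcal B$ at arbitrarily negative times. Decomposing by the last visit at a time $\le0$ gives Kac's formula
$$\mu(E)=\int_{\mathcal B}\mathbb E_x\Big[\sum_{t=0}^{\tau-1}\mathbb I\{x(t)\in E\}\Big]\mu(dx).\tag{21}$$
Decomposing by the last visit at a time $<0$ shows that $\mu|_{\mathcal B}$ is invariant for the return chain. Hence $f(D)=f(D^c)$.

*Lower bound on the flow.* Let $s\in D$, $s'\notin D$ and $F\ni s,s'$, and let $\gamma>0$ be small. Take a path in $F$ from $s$ to $\mathcal N_{\gamma/2}(s')$ with cost at most $V_F(s,s')+\gamma$. Let $T$ be its duration, and put $k=\lfloor T/\epsilon\rfloor$.

Consider the event that the stationary process starts in $\mathcal B_s$, is in $\mathcal N_\gamma(s')$ at time $k$, and then locks in. On this event, at some time $t<k$ the process is in $\mathcal B_D$ and its next visit to $\mathcal B$ is in $\mathcal B_{D^c}$. For each $t$ this has probability $f(D)$. Proposition 4.3(a) and (12) therefore give
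$$k\,f(D)\ge\mu(\mathcal B_s)\,\lambda^{\dim F}e^{-(V_F(s,s')+C\gamma)/\epsilon}.\tag{22}$$

*Existence of $v$.* By (21), $1\le\mu(\mathcal B)(1+2n\lambda\Theta)$. So the largest of the masses $\mu(\mathcal B_s)$ is $e^{-o(1)/\epsilon}$. Some edge joins $D$ to $D^c$, and (22) for that edge gives
$$\lambda e^{-C/\epsilon}\min_{s\in D}\mu(\mathcal B_s)\le f(D)=f(D^c)\le2n\lambda\,\mu(\mathcal B_{D^c}).$$
Take for $D$ the states with the $j$ largest masses, for $j=1,\dots,|\mathcal S|-1$ in turn. It follows that all the numbers $-\epsilon\log\mu(\mathcal B_s)$ are bounded, and $v$ exists along a subsequence.

*Proof of (18).* If $x(\tau)\in\mathcal B_{s'}$, then $s'\in F_\tau$. Proposition 4.5 with $y=s'$ shows that $\liminf(-\epsilon\log(f(D)/\lambda))$ is at least the left side of (18). By (22), $\limsup(-\epsilon\log(f(D^c)/\lambda))$ is at most the right side. The two flows are equal.

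*Proof of (19).* Apply (21) to $E=\mathcal N_\delta(y)$. If $y=s$, then $\mathcal B_s$ contributes at most $\mu(\mathcal B_s)(1+2n\lambda\Theta)$. This corresponds to the term $F=\{s\}$.

If $y\ne s$ and $\delta$ is small, then a visit to $E$ at time $t$ forces $y\in F_t$, so $\dim F_t\ge1$. The expected number of visits before $\tau$ is at most $\Theta$ times the probability of a visit. Now use Proposition 4.5 and $\lambda\Theta\le\beta e^{o(1)/\epsilon}$.

*Proof of (20).* For $F=\{s\}$, use $\mathcal B_s\subseteq\mathcal N_\delta(s)$. Otherwise, stationarity gives
$$\mu(\mathcal N_\delta(y))\ge\int_{\mathcal B_s}\mathbb P_x[x(k)\in\mathcal N_\delta(y)]\,\mu(dx)$$
for every $k$. Apply Proposition 4.3(a) to a nearly optimal path in (5). $\square$

### D. Proof of Theorem 3.1

(a) We use the tree formula [6, Lemma 6.3.1]. It says that the stationary mass of $s$ in an irreducible finite chain is proportional to the sum, over all $\{s\}$-graphs, of the products of the transition probabilities.

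Apply it to the auxiliary chain with off-diagonal probabilities $|\mathcal S|^{-1}e^{-R_\kappa(s,s')/\eta}$. Its stationary masses are $e^{-(w_\kappa(s)+O(\eta))/\eta}$, and its flows balance across every cut. Letting $\eta\downarrow0$ gives
$$\min_{s\in D,\,s'\notin D}\{w_\kappa(s)+R_\kappa(s,s')\}=\min_{s\notin D,\,s'\in D}\{w_\kappa(s)+R_\kappa(s,s')\}=:m(D)<\infty.$$

We have $R_\kappa^-\ge R_\kappa-\omega_\kappa$. For $\kappa=\infty$, this holds because only edges matter, and Proposition 3.1(3) applies to the game restricted to an edge.

Take a subsequence as in Proposition 4.6, and put $h=v-w_\kappa$. Let $p<q$ be consecutive values of $h$, and let $D=\{h\ge q\}$. The left side of (18) is at least $m(D)+q-\omega_\kappa$, and the right side is at most $m(D)+p$. Hence $q-p\le\omega_\kappa$.

Both $v$ and $w_\kappa$ have minimum zero, so $\min h\le0\le\max h$. Therefore
$$|v(s)-w_\kappa(s)|\le(|\mathcal S|-1)\omega_\kappa\qquad(s\in\mathcal S).$$
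The right sides of (19) and (20) are then within $|\mathcal S|\omega_\kappa$ of $-W_\kappa(y)$. The lower bound in (10) follows at once. The upper bound follows by covering $\bar E$ with finitely many balls. These bounds do not depend on the subsequence, so they hold along the whole sequence. The statement about limit points follows because $W_\kappa$ is lower semicontinuous.

(b) Apply (21) to $E=\mathcal X\setminus\mathcal N_\delta(\mathcal S)$. The term $t=0$ vanishes for $\lambda<\delta$, and $\mathbb P_x[\tau>1]\le2n\lambda$ on $\mathcal B$. The second bound in (13) controls the remaining terms. $\square$

## V. Stochastically Stable States

### A. Background on better replies

Draw an arrow $s\to s'$ if the two profiles differ in the action of a single agent, and that agent's utility at $s'$ is at least its utility at $s$. A *sink equilibrium* is a strongly connected component of this graph with no outgoing arrow [14], [19]. Let $\mathcal S^\circ$ be the union of the sink equilibria.

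A single profile is a sink equilibrium exactly when it is a strict Nash equilibrium. A game is *weakly acyclic* if strict improvements lead from every profile to a Nash equilibrium. It has *no ties* if no unilateral deviation leaves the deviator's utility unchanged. In a weakly acyclic game without ties, every sink equilibrium is a strict Nash equilibrium.

### B. One-step resistances

**Lemma 5.1.** *(a) If $s\to s'$ is an arrow, then $R_\kappa(s,s')=0$ for all $\kappa$.*

*(b) Suppose that every unilateral deviation from $s$ within $F$ strictly lowers the deviator's utility. Put $\psi(y)=\sum_i(1-y_{is_i})$. Then there are $\theta>0$ and $c\in(0,1]$ such that $V_F^-(s,y)\ge\theta\min(\psi(y),c)$ on $F$.*

**Proof.** (a) Let $U=V_F(s,\cdot)$ on the edge $F$ joining $s$ and $s'$. If the improvement is strict, all interior points flow to $s'$. Then $U(s')\le U(y)$ for interior $y$ arbitrarily close to $s$, so $U(s')=0$. If there is a tie, all points of $F$ are rest points, and $U$ is constant by Proposition 4.1(b) and (c).

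(b) For $x\in F$, let
$$\Lambda(x)=\sum_\alpha\sigma_x(\alpha)\exp\Big(\theta\sum_iu_i(\alpha)\big[\mathbb I\{\alpha_i\ne s_i\}-(1-x_{is_i})\big]\Big).\tag{23}$$
The Gibbs inequality $\sum\nu g\le\mathrm{KL}(\nu\|\sigma)+\log\sum\sigma e^g$ shows that every path satisfies
$$\theta\,\frac{d}{dt}\psi(\xi_t)\le\mathrm{KL}(\nu_t\|\sigma_{\xi_t})+\log\Lambda(\xi_t).$$
Expansion at $s$ gives
$$\Lambda(x)=1+\sum_i\sum_{a\ne s_i}x_{ia}\big(e^{\theta u_i(a,s_{-i})}-1-\theta u_i(s)\big)+O(\psi(x)^2).$$
For small $\theta$, all the coefficients that belong to actions of $F$ are negative. So there is $c\in(0,1]$ with $\log\Lambda\le-c\psi$ on $\{\psi\le c\}$.

Integrating up to the first exit from this set gives $V_F(s,y)\ge\theta\min(\psi(y),c)$. The same inequality shows that replicator orbits starting in this set converge to $s$. Hence no value in $(0,\theta c)$ is neutral, and the bound passes to $V_F^-$. $\square$

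### C. Stochastically stable states

**Theorem 5.1 (Uniform concentration).** *Consider any positive-utility game, and let $\delta>0$.*

*(a) For every $\kappa_0>0$, there are $c,\epsilon_0>0$ such that*
$$\mu_{\epsilon,\lambda}\big(\mathcal X\setminus\mathcal N_\delta(\mathcal S^\circ)\big)\le e^{-c/\epsilon}\tag{24}$$
*whenever $\epsilon<\epsilon_0$ and $0<\lambda\le e^{-\kappa_0/\epsilon}$.*

*(b) Suppose that every sink equilibrium is a strict Nash equilibrium. Then there are $c,\epsilon_0>0$ such that (24) holds for all $\epsilon,\lambda\in(0,\epsilon_0)$.*

**Proof.** If a claim fails, there is a sequence (9) along which $\epsilon\log\mu(\mathcal X\setminus\mathcal N_\delta(\mathcal S^\circ))\to0$. In case (a) it has $\kappa>0$. Pass to a subsequence as in Proposition 4.6.

If $s\to s'$ is an arrow, then (18) with $D=\{s'\}$ and Lemma 5.1(a) give $v(s')\le v(s)$.

Let $s\notin\mathcal S^\circ$. Follow arrows from $s$ into a sink equilibrium $D$, and let $s''$ be the last state before $D$. By (18),
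$$v(s)\ge v(s'')\ge\min_{s_1\in D,\,s_2\notin D}R_\kappa^-(s_1,s_2).$$
This minimum is positive. In case (a), faces of dimension at least two cost at least $\kappa$, and Lemma 5.1(b) applies to each edge leaving $D$. In case (b), Lemma 5.1(b) applies to every face containing $D$.

Now let $y\in\mathcal X\setminus\mathcal S^\circ$, and consider the terms of the minimum in (19). Those with $s\notin\mathcal S^\circ$ are positive because $v(s)>0$. Those with $s\in\mathcal S^\circ$ have $\dim F\ge1$. They are positive in case (a) because $\kappa>0$, and in case (b) by Lemma 5.1(b). A finite cover of the compact set $\mathcal X\setminus\mathcal N_\delta(\mathcal S^\circ)$ now gives a contradiction. $\square$

**Remark 5.1.** Theorem 5.1 of [1], in its arXiv version, assigns to a move of agent $j$ into $s'$ a resistance proportional to $1/u_j(s')$. This rests on Lemma 5.2(b) there, which equates the probability of a transition with the probability of its shortest realization. The latter is only a lower bound, and the difference affects the conclusion. Consider the following game, in which agent 1 chooses the row.

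| | $\mathsf A$ | $\mathsf B$ |
|---|---|---|
| $\mathsf A$ | $1,\ 10$ | $10,\ 1$ |
| $\mathsf B$ | $2,\ 10$ | $11,\ 11$ |

With the resistances of [1], the graph $\mathsf{BA}\to\mathsf{BB}\to\mathsf{AB}\to\mathsf{AA}$ costs less than $0.3$, while each arrow out of $\mathsf{AA}$ costs at least $0.5$. That formula therefore selects $\mathsf{AA}$, where agent 1 uses a strictly dominated action. The only sink equilibrium is $\mathsf{BB}$. Since (24) is uniform in $\lambda$, the dynamics select $\mathsf{BB}$ in every order of limits.

## VI. Illustration in Coordination Games

### A. Stochastic stability

In [1], a *coordination game* is one in which a best response never lowers the utility of another agent. Each strictly improving best response then raises the sum of the utilities, so these games are weakly acyclic. For those without ties, Theorem 5.1(b) gives the conclusion of [1, Theorem 6.1] for every joint limit, with an exponential bound.

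### B. The selected equilibrium depends on the relative speed

Consider the following coordination game, where $L\ge2$.

| | $\mathsf A$ | $\mathsf B$ |
|---|---|---|
| $\mathsf A$ | $2,\ 2$ | $1,\ 1$ |
| $\mathsf B$ | $1,\ 2$ | $L,\ 4$ |

Its strict equilibria are $\mathsf{AA}$ and the payoff-dominant $\mathsf{BB}$.

**Theorem 6.1 (Change of selection).** *For every sufficiently large $L$, there is $\kappa_1>0$ such that along (9), in the weak sense,*
$$\mu_{\epsilon,\lambda}\to\boldsymbol\delta_{\mathsf{BB}}\quad\text{if }\kappa<\kappa_1,\qquad\qquad\mu_{\epsilon,\lambda}\to\boldsymbol\delta_{\mathsf{AA}}\quad\text{if }\kappa\ge1.$$
*In particular, $\lambda=\epsilon$ selects $\mathsf{BB}$, while sending $\lambda$ to zero first selects $\mathsf{AA}$.*

**Proof.** The defect is zero by Proposition 3.1(3). If a strict equilibrium is the unique minimizer of $r_\kappa$, then it is the unique zero of $W_\kappa$, by Lemma 5.1(b). So it suffices to compare trees.

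*Large $\kappa$.* Let $c_*$ be the cost of crossing an edge on which the moving agent receives $2$ at the start and $1$ at the end. Lemma 5.1(b) gives $c_*>0$. Playing the destination throughout gives
$$c_*\le\int_0^\infty-\log(1-e^{-t})\,dt=\pi^2/6<2.$$

Doubling both utilities doubles all speeds in (3) and halves all costs. So the edge from $\mathsf{BB}$ to $\mathsf{BA}$ costs $c_*/2$. The arrows from $\mathsf{BA}$ and $\mathsf{AB}$ to $\mathsf{AA}$ are free, and hence $r_\kappa(\mathsf{AA})\le c_*/2$. A tree with any other root has an arrow out of $\mathsf{AA}$. For $\kappa\ge1$, that arrow costs at least $\min(c_*,\kappa)>c_*/2$.

*Small $\kappa$.* For $s=\mathsf{BB}$, the function (23) is nonincreasing in $L$. So the constants $\theta,c$ found for $L=2$ and $F=\mathcal X$ work for all $L\ge2$. Every arrow out of $\mathsf{BB}$ costs at least $\theta c$, and hence $r_\kappa(s')\ge\theta c$ for all $s'\ne\mathsf{BB}$.

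Starting from $\mathsf{AA}$, play $\mathsf{BB}$ for a time $T=L^{-1/2}$. The cost is at most $2\int_0^T-\log(1-e^{-t})\,dt$, which tends to zero as $L\to\infty$. For large $L$, the endpoint satisfies
$$x_{1\mathsf B}=1-e^{-\sqrt L}>1/3,\qquad x_{2\mathsf B}=1-e^{-4/\sqrt L}>1/L.$$
These are the conditions under which agents 2 and 1, respectively, strictly prefer $\mathsf B$. From this point the replicator orbit increases in both coordinates and converges to $\mathsf{BB}$ at no cost. Thus $V_{\mathcal X}(\mathsf{AA},\mathsf{BB})<\theta c/2$ for large $L$.

The arrows from $\mathsf{AB}$ and $\mathsf{BA}$ to $\mathsf{BB}$ are free, so $r_\kappa(\mathsf{BB})<\kappa+\theta c/2$. Take $\kappa_1=\theta c/2$. $\square$

The cheap route to $\mathsf{BB}$ requires both agents to learn at the same time. It is lost when $\lambda$ is sent to zero first.

## VII. Conclusions & Future Work

The reduction of perturbed learning automata to a finite problem on the pure strategy states extends to all joint limits of the step-size and the perturbation. The resistances combine the cost of joint motion in a face with a price $\kappa$ for each additional dimension. In weakly acyclic games without ties, strict equilibria are selected at every relative speed, but which one is selected can depend on the speed. It remains to decide whether a game can have positive defect and, if so, to find the exact exponents for finite $\kappa$.

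## Appendix A: Proof of Proposition 4.1

*Truncated cost.* For $0<\eta<1/2$, put $\sigma_x^\eta(\alpha)=\prod_i\max(x_{i\alpha_i},\eta)$. Define $J^\eta$ by (4), with $\sigma^\eta$ in place of $\sigma$.

Let $\nu_{ia}$ be the mass that $\nu$ gives to $\{\alpha_i=a\}$. Then $\dot\xi_{ia}\ge u_-\nu_{ia}-u_+\xi_{ia}$. Integrating the derivative of $\min(\xi_{ia},r)$ gives
$$u_-\int_0^T\nu_{ia}\,\mathbb I\{\xi_{ia}<r\}\,dt\le r(1+u_+T).$$
Since $\log(\max(x,\eta)/x)=\int_0^\eta\mathbb I\{x<r\}\,dr/r$, every path satisfies
$$0\le J-J^\eta\le C(1+T)\eta.\tag{25}$$
For a fixed control, $J$ is therefore finite and continuous in $\xi_0$. Also $J^\eta\le nT\log(1/\eta)$. Taking $\eta=T$ shows that $J\to0$ as $T\to0$, uniformly over paths.

*Available velocities.* For $x,x'\in F$, there is a probability vector $\nu$ on the vertices of $F$ with
$$b(x,\nu)=u_-(x'-x).\tag{26}$$
To see this, for $q\in F$ put $g_{ia}(q)=(u_i(q)-u_-)x_{ia}+u_-x'_{ia}$. These numbers are nonnegative, and $\sum_ag_{ia}(q)=u_i(q)$. Normalizing $g_{ia}(q)/u_i(a,q_{-i})$ over $a$ defines a continuous map from $F$ to $F$.

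At a Brouwer fixed point, $q_{ia}u_i(a,q_{-i})$ is proportional to $g_{ia}(q)$. Summing over $a$ shows that the two are equal. So $\nu=\sigma_q$ solves (26). Choosing the solution of least Euclidean norm makes $\nu$ a Borel function of $(x,x')$.

Consequently, for $0\le p<1$, there is a path from $x$ to $(1-p)x+px'$ of duration $-\log(1-p)/u_-$.

(a) We may assume that $U(\xi_0)<\infty$. Take paths from $z$ whose endpoints tend to $\xi_0$ and whose costs tend to $U(\xi_0)$. Continue each with the given control. The new endpoints tend to $\xi_T$, and the added costs tend to $J$ by (25). This proves the first claim. The triangle inequality follows because $U$ is lower semicontinuous by (5). Replicator orbits have cost zero.

(b) Playing a vertex $s$ of $F$ throughout leads from $z$ toward $s$ at cost at most $n\int_0^\infty-\log(1-e^{-u_-t})\,dt<\infty$. So $U$ is finite at the vertices. Every $y\in F$ has the form $(1-p)s+px'$, with $s$ a vertex, $x'\in F$ and $p<1$. Hence $U$ is finite on $F$.

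Fix $y$, and let $y'\to y$ in $F$. Put $p=|y'-y|/\min\{y_{ia}:y_{ia}>0\}$. Then $y'=(1-p)y+px'$ for some $x'\in F$. So there are paths from $y$ to $y'$ whose durations, and hence costs, tend to zero. By (a), $\limsup U(y')\le U(y)$. Together with lower semicontinuity, this proves continuity.

(c) Let $y,y'$ be nearby points in a compact subset of $\operatorname{ri}G$. Put
$$\xi_t=\phi_t(y)+(1-t)(y'-y),\qquad0\le t\le1.$$
This curve stays in a fixed compact subset of $\operatorname{ri}G$. The vector $v_t=\dot\xi_t-b(\xi_t,\sigma_{\xi_t})$ is tangent to $G$ and has norm at most $C|y-y'|$.

Apply (26) in $G$ at $x=\xi_t$ twice: once with $x'=\xi_t$, and once with $x'$ at a fixed small distance from $\xi_t$ in the direction $v_t$. A multiple of the difference of the two solutions is a vector $\chi_t$ of total mass zero, with $b(\xi_t,\chi_t)=v_t$ and $|\chi_t|\le C|y-y'|$.

For $y'$ close to $y$, the vector $\nu_t=\sigma_{\xi_t}+\chi_t$ is an admissible control for $\xi$. Its running cost is at most $\sum_\alpha\chi_t(\alpha)^2/\sigma_{\xi_t}(\alpha)\le C|y-y'|^2$, where the sum is over the vertices of $G$. By (a),
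$$U(\phi_1(y))\le U(y')+C|y-y'|^2.$$
For $y,y'\in Y_G$, exchanging the two points gives (11). Pairs that are not close are covered by enlarging $C$. By (11), $U$ has derivative zero along every $C^1$ curve in $Y_G$. $\square$

## Appendix B: Proof of Proposition 4.3

We choose first a small $\eta$, then a small $h$, and then $\rho\le h^2$. Constants may depend on $T$. Here $o(1)$ tends to zero as $\rho\to0$, with $\eta$ and $h$ fixed.

*Types.* A *word* is a sequence $\alpha(1),\dots,\alpha(k)$ of vertices of $F$. It determines $x(1),\dots,x(k)$ through (2). Let $p$ be its probability, and put $p^\eta=\prod_{t<k}\sigma^\eta_{x(t)}(\alpha(t+1))$.

Cut the word into blocks of $\lceil h/\epsilon\rceil$ steps, the last possibly shorter. Its *type* is the list of empirical distributions of the blocks. A type defines a piecewise constant control $\nu$ on $[0,\epsilon k]$, and thus a path $\xi$ from $z$.

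The number of types is at most polynomial in $1/\epsilon$. By the standard bounds on multinomial coefficients [18, Section 2.1], the number of words of type $\nu$ is $\exp\big((\int H(\nu_t)\,dt+o(1))/\epsilon\big)$, where $H$ is the entropy.

Over one block, the increments of $x$ and $\xi$ differ by at most $Ch$ times their initial distance, plus $Ch^2$. Gronwall's inequality gives $|x(t)-\xi_{\epsilon t}|\le Ch$. The function $\log\sigma^\eta_x(\alpha)$ is $(n/\eta)$-Lipschitz in $x$. Hence
$$\sum_{\text{words of type }\nu}p^\eta=\exp\Big(-\frac{J^\eta(\nu)+O(h/\eta)+o(1)}{\epsilon}\Big).\tag{27}$$

*Proof of (b).* Each factor (1) is at most $(1+\lambda/\eta)\max(x_{ia},\eta)$. At the first play of a marked pair, it is at most $2\lambda\le(2\lambda/\eta)\max(x_{ia},\eta)$. Therefore $\lambda^{-M}p\le e^{o(1)/\epsilon}p^\eta$.

If $Ch<\delta$, each word follows the path of its own type. So a word in $E_c$ has a type with $J>c$, and then $J^\eta>c-C\eta$ by (25). Summing (27) over these types proves (b).

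*Proof of (a).* Let $\nu^\circ$ be the given control. Round its block averages to a type $\nu$, so that the integrals over each block differ by $O(\epsilon)$. As above, the two paths stay within $Ch$ of each other. So, for small $h$, every word of type $\nu$ follows the given path. The concavity and uniform continuity of $H$ give
$$J^\eta(\nu)\le J(\nu^\circ)+O(h/\eta)+o(1).$$

It remains to compare $p$ with $p^\eta$. Fix $(i,a)$ and $r\le\eta$, and put $r'=r+\epsilon u_+$. The quantity $\min(x_{ia},r')$ increases by at least $\epsilon u_-/2$ whenever $a$ is played while $x_{ia}<r$. It never decreases by more than $\epsilon u_+r'$ in one step. So there are at most $C(r+\epsilon)/\epsilon$ plays of $a$ with $x_{ia}<r$.

Call a play *exceptional* if it is the first play of one of the $d$ pairs with initial weight below $\epsilon$. Its factor (1) is at least $\lambda/|\mathcal A_i|$.

At every other play, the weight of the action is at least $r_0=\min(1,u_-)\,\epsilon\,e^{-2u_+T}$, and the factor (1) is at least $(1-\lambda)x_{ia}$. Summing over these other plays,
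$$\sum\log\frac{\max(x_{ia},\eta)}{x_{ia}}\le\frac C\epsilon\int_{r_0}^\eta\frac{r+\epsilon}{r}\,dr\le\frac{C\eta+o(1)}{\epsilon}.$$
Thus $p\ge\lambda^de^{-(C\eta+o(1))/\epsilon}p^\eta$ for every word. Summing over the words of type $\nu$ and using (27) proves (a). $\square$

## Appendix C: Proof of Proposition 3.1

Fix $F$ and $s$, and let $U=V_F(s,\cdot)$. Since $U$ is continuous and nonincreasing along orbits, it is constant on every forward limit set in $F$. Each neutral value is the value of $U$ on a minimal set. Faces are closed and invariant, so this minimal set lies in $\operatorname{ri}G$ for a single face $G\subseteq F$. We treat each $G$ separately.

The rest points in $\operatorname{ri}G$ form a semialgebraic subset of $Y_G$. Every semialgebraic set is a finite union of connected smooth submanifolds [20]. By Proposition 4.1(c), rest points therefore contribute only finitely many neutral values.

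1. The potential increases strictly along every nonstationary orbit. So all minimal sets are rest points.

2. Suppose that $\operatorname{ri}G$ contains a minimal set. Along an orbit in it, the log-ratios of the weights of actions in $G$ are bounded. Their derivatives are payoff differences, which are linear in $x$. So any limit point $x^*$ of the time averages of this orbit is a rest point in $\operatorname{ri}G$. The function $\Phi(x)=\sum_{i,a}x^*_{ia}\log x_{ia}$ then satisfies
$$\dot\Phi=-\sum_{i\ne j}(x_i-x_i^*)^{\mathsf T}A_{ij}(x_j-x_j^*)=0.$$
Proposition 4.2(a) applies to each set $\{\Phi>-c\}$. Hence $U$ is constant on $\operatorname{ri}G$.

3. We follow the argument of [16, Section 3.1]. There are countably many compact flat discs in $\operatorname{ri}G$, of dimension at most two, that together meet every nonstationary orbit there. On the intersection of $Y_G$ with each disc, (11) holds. Ferry's lemma [16, Appendix A] states that if a function on a subset of $\mathbb R^k$ satisfies $|U(y)-U(y')|\le C|y-y'|^p$ with $p>1$, then its image has zero $(k/p)$-dimensional Hausdorff measure. With $k=p=2$, each disc contributes a null set of values.

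4. Each of the given compact sets that meets $F$ lies in $F$ and is a forward limit set. So it contributes at most one value, and $Z_{F,s}$ is countable. $\square$
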